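# TO SELECT OR TO COMBINE: WORST-CASE NOISE TOLERANCE OF POSITIVE ARRAY INTERPOLATION WITH O(K) OUTPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Without noise, $K+1$ sensors and a positivity constraint determine the response of $K$ positive sources on a virtual array of any length $N$. We ask how much bounded noise this regularization-free interpolation survives, in the worst case over source configurations. For every $C$ there are $a,c>0$ such that, if $N\ge K^a$, *every* linear array with at most $CK$ sensors admits a feasible interpolation with at least 100% relative error at noise level $N^{-cK}$. In this regime no geometry beats extrapolation of a uniform array by more than a constant factor in the exponent. In contrast, for all $K<N$, there are $O(K)$ analog combinations of $2N$ uniformly spaced sensors with which the same feasibility search tolerates noise $\exp(-O(\log^2N))$, with no separation condition. At $N=K^a$, the required signal-to-noise ratio in decibels falls from order $K\log K$ to $O(\log^2K)$.

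***Index Terms***— Sparse Array Interpolation, Positivity, Toeplitz Completion, Noise Stability, Analog Beamforming.

## 1. INTRODUCTION

Nested arrays [1] span a large aperture with few sensors, and rank minimization can fill in their missing measurements from one snapshot [2]. Hücümenoğlu, Sarangi, Rajamäki and Pal [3] showed that for positive sources no objective function is needed, because only one positive semidefinite (PSD) Toeplitz matrix agrees with the noiseless data. In their simulations, noisy nested interpolation also beats extrapolation of a uniform linear array (ULA). They left the analysis of noise open. Their uniqueness proof uses only the inner ULA, which raises a design question: can the other sensors be placed so that the guarantee becomes robust?

Existing theory does not settle this. The effect of geometry on noisy Toeplitz completion has been analyzed for a single source [4]. Positive super-resolution is well understood for contiguous frequency bands and Chebyshev systems [5–7], where clusters of sources amplify noise exponentially in the cluster size. Random Fourier samples give stable recovery on and off the grid [8, 9], but these guarantees use $K\operatorname{polylog}N$ samples. For signed sources, $\ell_1$ minimization needs order $K\log(N/K)$ measurements even without noise [10]. That bound fails for positive sources. There, $O(K)$ measurements suffice for cyclic polytopes [11], which are exponentially ill-conditioned, while Gaussian matrices again need a logarithmic factor [12].

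**Contributions:** We study receivers with $O(K)$ outputs and prove two results that, to our knowledge, are new.

- Suppose the outputs are individual sensors and $N$ exceeds a sufficiently large power of $K$. Then the best worst-case noise tolerance over all geometries is $N^{-\Theta(K)}$ (Theorem 1 and Proposition 1). Packing arguments give only a polynomial obstruction. Our proof uses the additive structure that positivity forces on an array.
- Suppose the outputs may be linear combinations of a $2N$-sensor ULA. Then tolerance $\exp(-O(\log^2N))$ is achievable, still without regularization (Theorem 2).

The exponential fragility is therefore caused by sensor selection. Positivity and a linear number of outputs do not force it.

## 2. PROBLEM FORMULATION

Write $\mathrm e(t)=e^{2\pi\mathrm it}$, and let $\|t\|$ be the distance from a real number $t$ to $\mathbb Z$. A *scene* is a probability measure $\mu$ on $[-\frac12,\frac12)$ with at most $K$ atoms. A sensor at position $s$, in half-wavelengths, measures $\hat\mu(s)=\int\mathrm e(s\omega)\,d\mu(\omega)$. The goal is to recover the virtual measurement

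$$\mathbf y(\mu)=[\hat\mu(0),\dots,\hat\mu(N-1)]^T.$$

A receiver has outputs $\int\phi_i\,d\mu$, $1\le i\le P$. We compare two kinds:

- an *array* $\mathbb S=\{s_1,\dots,s_P\}\subset\mathbb R$, with $\phi_i(\omega)=\mathrm e(s_i\omega)$;
- a *combiner*, with $\phi_i(\omega)=\sum_{s=0}^{2N-1}c_{is}\mathrm e(s\omega)$ and $\sum_s|c_{is}|\le1$.

The feasible set at noise level $\epsilon$ is

$$\mathcal F_\epsilon(\mu)=\Big\{\nu\ge0:\ \max_i\Big|\int\phi_i\,d(\nu-\mu)\Big|\le\epsilon\Big\}.\tag1$$

It consists of all possible results of a feasibility search when the noise and the search radius are both bounded by $\epsilon/2$. PSD Toeplitz matrices are exactly the moment matrices of positive measures. So for integer positions, (1) describes the program (N-FEAS+) of [3], with the maximum norm in place of the Euclidean norm.

A receiver *tolerates* $\epsilon$ if

$$\|\mathbf y(\nu)-\mathbf y(\mu)\|_2\le\tfrac12\|\mathbf y(\mu)\|_2$$

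for every scene $\mu$ and every $\nu\in\mathcal F_\epsilon(\mu)$. Since $\|\mathbf y(\mu)\|_2\ge1$, an error of at most $1/(2\sqrt N)$ in each entry suffices.

### 2.1. Review of Interpolation with an Inner ULA

The following is a quantitative form of the classical fact behind [3]. Related bounds appear in [5, 7].

**Proposition 1.** *Let $K<N$, and suppose the outputs include the sensors $0,1,\dots,K$. Then every $\nu\in\mathcal F_\epsilon(\mu)$ satisfies $|\hat\nu(s)-\hat\mu(s)|\le(4N)^{2K}\epsilon$ for $0\le s<N$. Hence $\mathcal F_0(\mu)=\{\mu\}$, and the receiver tolerates $(4N)^{-2K-1}$.*

*Proof.* Put $z=\mathrm e(\omega)$ and $u=s+K$. Pad the support of $\mu$ to $K$ points and list each twice, as $\zeta_1,\dots,\zeta_{2K}$ on the unit circle. Let $q_i=\prod_{l\le i}(z-\zeta_l)$. Newton's formula gives

$$z^u=\sum_{i<2K}c_iq_i+c(z)q_{2K},\qquad |c_i|\le\tbinom ui,\quad|c(z)|\le\tbinom u{2K}.$$

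Each $z^{-K}q_i$ is a trigonometric polynomial of degree at most $K$ whose coefficients have $\ell_1$ norm at most $2^i$. The same holds for $|q_{2K}|$ with $i=2K$, and this function vanishes on the support of $\mu$. Multiply by $z^{-K}$ and integrate against $\nu-\mu$. The result is at most $\sum_{i\le2K}(2u)^i\epsilon\le(4N)^{2K}\epsilon$ in modulus. For uniqueness, take $\epsilon=0$ and let $N\to\infty$. ∎

Failures are produced as follows. Let $h$ be a real vector on the grid $\{-\frac12+l/N:0\le l<N\}$ with at most $K$ negative entries, $\sum h=0$ and $\|h\|_1=2$. Its negative part $\mu$ is a scene, and its positive part $\nu$ is a probability measure. The steering vectors of the grid are orthogonal, so

$$\|\mathbf y(\nu)-\mathbf y(\mu)\|_2=\sqrt N\|h\|_2\ge\|\mathbf y(\mu)\|_2.\tag2$$

For example, take the nested array of [3], with $N=M(M+1)$ and $6\le K\le M$. Let $b=\lfloor K/3\rfloor-1$ and $z=\mathrm e(s/(M+1))$, and choose $h$ with

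$$\hat h(s)\propto(1-\mathrm e(s/N))^b\big(1-2z\cos\tfrac{2\pi}{M+1}+z^2\big).$$

Then $\hat h$ vanishes on the outer sensors and is at most $4(\pi/M)^b$ on the inner ones. This example depends on the special geometry, so we ask:

**(Q):** *Can some receiver with $O(K)$ outputs tolerate noise that is not exponentially small in $K$, using positivity alone?*

## 3. LIMITS OF SELECTION: NO GEOMETRY ESCAPES

**Theorem 1.** *For every $C\ge1$ there are $a,c>0$ with the following property. Let $K\ge2$ and $N\ge K^a$, and let $\mathbb S\subset\mathbb R$ have at most $CK$ elements. Then there are a scene $\mu$ and a probability measure $\nu$, both on the grid of spacing $1/N$, such that*

$$\max_{s\in\mathbb S}|\hat\nu(s)-\hat\mu(s)|\le N^{-cK},\qquad\|\mathbf y(\nu)-\mathbf y(\mu)\|_2\ge\|\mathbf y(\mu)\|_2.$$

The physical aperture is unrestricted. If the noise equals the difference of the two data vectors, then $\nu$ fits the data exactly, so it also minimizes the least squares program of [3]. The two Toeplitz matrices have equal trace, so nuclear norm and atomic norm penalties give them the same value.

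The proof rests on a dichotomy. If the sensor frequencies have little additive structure, positivity fails outright. Otherwise, many sensors become almost blind along a suitable arithmetic progression of directions, and we repeat the argument there. Implied constants in this section depend only on $C$.

### 3.1. Spread Kernels Defeat Positivity

Let $\pi$ be the uniform probability measure on $Y=\{0,\dots,M-1\}$. We identify operators on $L^2(\pi)$ with their kernels, so $\|\cdot\|_2$ is the Hilbert–Schmidt norm for kernels.

**Lemma 1.** *For every $C$ there is $\eta>0$ with the following property. Let $2\le K<M$. Let $V$ be a space of real functions on $Y$ with $\dim V\le CK$, and let $\Pi$ be the orthogonal projection onto $V$. Suppose that*

$$\Pi=\Pi_0+\Pi_1,\qquad\max|\Pi_0(x,y)|\le\eta K,\qquad\|\Pi_1\|_2^2\le\eta K.$$

*Then some nonzero $h\in\mathbb R^Y$ with at most $K$ negative entries annihilates $V$.*

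The second step below combines Maurey's sampling method with truncation and correction in the manner of [13].

*Proof.* Let $n=\dim V\ge1$, $J=\lfloor K/2\rfloor$ and $w(x)=(1+\Pi(x,x)/n)/2$. Replace $\pi$ by the probability measure $w\pi$, and $V$ by $w^{-1/2}V$. This divides each kernel by $\sqrt{w(x)w(y)}$ and does not affect the conclusion. We now have

$$\Pi(x,x)\le2n,\qquad|\Pi_0|\le2\eta K,\qquad\|\Pi_1\|_2^2\le\eta K.$$

For a measure $\sigma$, write $\Pi\sigma=\int\Pi(\cdot,y)\,d\sigma(y)$. Functions are treated as densities with respect to $\pi$. We will use the inequality $(|u|-t)_+\le u^2/(4t)$ twice.

*Step 1: an approximate solution.* Let $\tilde\Pi$ be the kernel $\Pi$ clipped to $[-J/4,J/4]$. For small $\eta$,

$$|\Pi-\tilde\Pi|\le|\Pi_1|\quad\text{and}\quad|\Pi-\tilde\Pi|\le\Pi(x,y)^2/J.$$

By the second bound and Schur's test, $\tilde\Pi$ has operator norm at most $1+2n/J=O(1)$. Define

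$$b(x,y)=\tilde\Pi(x,y)-\int\tilde\Pi(x,\cdot)\,d\pi,\qquad R(x,x')=\frac4J\int b(x,y)b(x',y)\,d\pi(y).$$

The kernel $b$ has operator norm $O(1)$. It also satisfies $|b|\le J/2$, $\|b\|_2^2\le n$ and $\int b(x,\cdot)^2d\pi\le2n$. Consequently $|R|=O(1)$ and $\|R\|_2^2=O(1/K)$.

Draw $y_1,\dots,y_J$ independently from $\pi$, and put $\mu=J^{-1}\sum_i\delta_{y_i}$. Form the nonnegative function

$$g(x)=\prod_{i=1}^J\Big(1+\frac2Jb(x,y_i)\Big)=1+\frac2J\sum_ib(x,y_i)+g_2(x).$$

Each $b(x,y_i)$ has mean zero, so

$$\mathbb E\,g_2(x)g_2(x')=\sum_{i\ge2}\tbinom Ji(R(x,x')/J)^i=O(R(x,x')^2).$$

Therefore $\mathbb E\|\Pi g_2\|_2^2$ is at most a constant times

$$\iint|\Pi(x,x')|\,R(x,x')^2\le2\eta K\|R\|_2^2+\|\Pi_1\|_2\|R\|_\infty\|R\|_2=O(\sqrt\eta).$$

Let $f_1=\Pi(\frac{1+g}2-\mu)$. Then $f_1-\frac12\Pi g_2$ is the average of the $J$ independent vectors $\Pi[(\tilde\Pi-\Pi)(\cdot,y_i)]$ after centering. Its expected squared norm is at most $\|\Pi_1\|_2^2/J\le3\eta$. Fix a realization with $\|f_1\|_2^2=O(\sqrt\eta)$.

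*Step 2: exact correction.* Given $f_i\in V$, let $u_i$ be $f_i$ clipped to $[-2^{-i-2},2^{-i-2}]$. The excess $v_i=f_i-u_i$ satisfies $\|v_i\|_1\le2^i\|f_i\|_2^2$.

Sample $J_i=\lfloor2^{-i}J\rfloor$ points from the density proportional to $|v_i|$. Give them the signs of $v_i$ and masses $\|v_i\|_1/J_i$. For some realization, the resulting measure $\sigma_i$ satisfies

$$\|\Pi(v_i-\sigma_i)\|_2^2\le\frac{2n\|v_i\|_1^2}{\max(J_i,1)}.$$

If $J_i=0$ or $v_i=0$, take $\sigma_i=0$; the bound still holds. Set

$$f_{i+1}=\Pi(v_i-\sigma_i)=f_i-\Pi(u_i+\sigma_i).$$

With $A=2\sqrt{n/J}=O(1)$, we obtain $\|f_{i+1}\|_2\le4^iA\|f_i\|_2^2$. For small $\eta$ we have $\|f_1\|_2\le1/(16A)$, and induction gives $\|f_i\|_2\le4^{-i-1}/A$.

Thus $f_1=\Pi(u+\sigma)$, where $u=\sum u_i$ satisfies $|u|\le\frac14$ and $\sigma=\sum\sigma_i$ has at most $J$ atoms. The measure

$$h=\Big(\frac{1+g}2-u\Big)\pi-\mu-\sigma$$

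annihilates $V$. It is strictly positive outside at most $2J\le K<M$ points. ∎

### 3.2. Clusters of Frequencies Stay Localized

Nearly equal frequencies must be handled without any bound on their conditioning. For $\Omega\subset\mathbb Z/M$, let $Q_\Omega$ be the projection onto the span of the functions $\mathrm e(\xi x/M)$, $\xi\in\Omega$.

**Lemma 2.** *For every $\varepsilon\in(0,\frac12)$ there is $L\ge8$ with the following property. Let $M\ge16n$ and $\rho=n/M$. Let $\beta_1,\dots,\beta_n\in\mathbb R/\mathbb Z$ be distinct points within $\rho$ of $\beta_0$. Let $\Pi_E$ be the projection onto $E=\operatorname{span}\{\mathrm e(\beta_ix)\}\subset\mathbb C^Y$. If $\Omega$ contains every $\xi$ with $\|\xi/M-\beta_0\|\le L\rho$, then*

$$\operatorname{tr}(\Pi_EQ_\Omega)\ge(1-\varepsilon)^2n.$$

*Proof.* Let $z_i=\mathrm e(\beta_i)$ and $f(x)=\sum_ic_iz_i^x$. For $\zeta^M=1$ with $\zeta\notin\{z_i\}$,

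$$F(\zeta):=\sum_{x\in Y}f(x)\zeta^{-x}=\zeta\sum_i\frac{c_i(1-z_i^M)}{\zeta-z_i}=\frac{\zeta\,p(\zeta)}{\prod_i(\zeta-z_i)}.$$

The polynomial $p$ has degree less than $n$ and depends linearly on $f$. Put $l=\lfloor\varepsilon n\rfloor$ and $u=n-l-1$. Consider the subspace of $E$ on which $\deg p\le u$. Its dimension is at least $(1-\varepsilon)n$.

Choose $u+1$ consecutive $M$th roots of unity whose frequencies lie at distance between $2\rho$ and $4\rho$ from $\beta_0$. At these nodes, $|p|\le(10\pi\rho)^n\max|F|$.

Now let $\zeta$ be an $M$th root of unity whose frequency is at distance $d\ge8\rho$ from $\beta_0$. It lies within $10d$ of each node, and $|\zeta-z_i|\ge d$. The $i$th and $i'$th nodes are at least $4|i-i'|/M$ apart. So the moduli of the Lagrange basis polynomials at $\zeta$ sum to at most

$$(5dM)^u/u!\le e^n(5d/\rho)^u.$$

It follows that $|F(\zeta)|\le500^n(\rho/d)^{l+1}\max|F|$. Summing squares over $d>L\rho$ and using Parseval's identity gives

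$$\|(I-Q_\Omega)f\|_2^2\le4n\,500^{2n}L^{-2l-1}\|f\|_2^2.$$

Since $2l+1>\varepsilon n$, the factor is at most $\varepsilon$ for all $n$ once $L$ is large. Sum over an orthonormal basis of the subspace. ∎

### 3.3. The Dichotomy

We use the following consequence of the Balog–Szemerédi–Gowers and Freiman theorems [14, Chs. 2 and 5].

**(BSGF)** *For every $\theta>0$ there is an integer $r$ such that the following holds. If a finite set $\Omega\subset\mathbb Z$ has at least $\theta|\Omega|^3$ solutions of $\xi_1+\xi_2=\xi_3+\xi_4$, then at least $|\Omega|/r$ of its elements lie in a progression*

$$\Big\{v_0+\sum_{i=1}^r\ell_iv_i:\ \ell_i\in\mathbb Z,\ 0\le\ell_i\le r|\Omega|\Big\}.$$

**Lemma 3.** *For every $C\ge1$ there are $\gamma\in(0,\frac12]$ and $a_0$ with the following property. Let $K\ge2$ and $X\ge K^{a_0}$. Let $\mathbb B=-\mathbb B\subset\mathbb R/\mathbb Z$ have at most $CK$ elements. Then one of the following holds.*

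*(i) Some nonzero real vector on the integers in $[0,\sqrt X)$, with at most $K$ negative entries, annihilates all $\mathrm e(\beta x)$ with $\beta\in\mathbb B$ and all polynomials of degree less than $\lfloor\gamma K\rfloor$.*

*(ii) Some integer $1\le q\le\sqrt X$ satisfies $\|q\beta\|\le X^{-\gamma}$ for at least $\gamma K$ elements $\beta\in\mathbb B$.*

*Proof.* Take $\eta\le1$ from Lemma 1 with constant $C+1$. Put $\varepsilon=\eta/(200C)$ and take $L$ from Lemma 2. The constant $\gamma\le\eta/50$ is fixed at the end, and $a_0$ is then taken sufficiently large. Let $n=|\mathbb B|$.

*Step 1: choosing a scale.* For $\beta\in\mathbb B$, let $n_\beta(t)$ count the points of $\mathbb B$ within distance $t$ of $\beta$. Call an integer $i\ge0$ *unstable* for $\beta$ if

$$n_\beta(4L2^{-i})>(1+\varepsilon)n_\beta(2^{-i}).$$

Each residue class modulo $\lceil\log_24L\rceil$ contains at most $\log n/\log(1+\varepsilon)$ unstable indices. So there are $O(\log K)$ of them in all.

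The sequence $2^in_\beta(2^{-i})$ starts at $n$, tends to infinity, and at most doubles at each step. If $2^m>n$, then the first index $i(m)$ at which it reaches $2^m$ has value in $[2^m,2^{m+1})$. In particular, $m\mapsto i(m)$ is injective.

There are at least $\frac14\log_2X-1$ powers $2^m$ in $[X^{1/4},X^{1/2}]$. By averaging, one of them, $M=2^m$, makes $i(m)$ stable for at least $(1-\varepsilon)n$ points $\beta$. Each such point has a radius $t_\beta=2^{-i(m)}$ with

$$Mt_\beta\le n_\beta(t_\beta)<2Mt_\beta,\qquad n_\beta(4Lt_\beta)\le(1+\varepsilon)n_\beta(t_\beta).$$

Consider the closed arcs of radius $2Lt_\beta$ about these points. Select disjoint ones greedily, in order of decreasing radius. Denote the selected centers by $\beta_j$, and put $t_j=t_{\beta_j}$ and $n_j=n_{\beta_j}(t_j)$. Every stable point lies within $4Lt_j$ of some $\beta_j$. Hence $\sum_jn_j\ge(1-\varepsilon)^2n$.

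Call the $n_j$ points within $t_j$ of $\beta_j$ the $j$th *cluster*. Let $\Omega_j$ consist of the $\xi\in\mathbb Z/M$ for which $\xi/M$ lies in the $j$th selected arc. These sets are disjoint, and $|\Omega_j|\le5Ln_j$. Put $\Omega=\bigcup_j\Omega_j$ and $Q=Q_\Omega$.

*Step 2: localizing the projection.* Let $V$ be the real span of the real and imaginary parts of the functions in (i), restricted to $Y$. Since $\mathbb B$ is symmetric, $\dim V\le n+\gamma K$. The projection $\Pi$ onto the complexification of $V$ dominates the projection belonging to each cluster. Lemma 2 therefore gives $\operatorname{tr}(\Pi Q)\ge(1-\varepsilon)^4n$. Consequently,

$$\|\Pi-Q\Pi Q\|_2^2\le4\operatorname{tr}\big(\Pi(I-Q)\big)\le4(4\varepsilon n+\gamma K)\le\eta K/4.\tag3$$

Let $T=Q\Pi Q$, so that $0\preceq T\preceq Q$. The Schur product theorem gives $0\preceq T\circ\bar T\preceq Q\circ\bar Q$. Taking Hilbert–Schmidt norms,

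$$\iint|T(x,y)|^4\le\iint|Q(x,y)|^4=:\mathcal E.$$

Here $\mathcal E$ is the number of solutions of $\xi_1+\xi_2=\xi_3+\xi_4$ in $\Omega$, modulo $M$.

*Step 3: few solutions.* Suppose $\mathcal E\le\eta^3K^3/4$. The entries of $T$ with modulus above $\eta K$ then contribute at most $\eta K/4$ to $\|T\|_2^2$. Set them to zero and take the real part to obtain $\Pi_0$. By (3), the hypothesis of Lemma 1 holds, and (i) follows.

*Step 4: many solutions.* Otherwise $|\Omega|=\Theta(K)$, because $\mathcal E\le|\Omega|^3$ and $|\Omega|\le5Ln$. Lift $\Omega$ to $\{0,\dots,M-1\}$. Each residue of a sum has at most two integer lifts, so at least $\mathcal E/2$ solutions remain. Thus (BSGF) applies with $r=O(1)$.

Consider the clusters whose sets $\Omega_j$ meet the progression. Together they contain at least $|\Omega|/(5Lr)$ points. Each such point $\beta$ lies within $3Lt_j=O(K/M)$ of some $\xi/M$ with $\xi$ in the progression.

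Dirichlet's theorem gives an integer $1\le q\le\sqrt M$ with $\|qv_i/M\|=O(M^{-1/(2r+2)})$ for $0\le i\le r$. For all these points,

$$\|q\beta\|=O\big(KM^{-1/(2r+2)}\big)=O\big(KX^{-1/(8r+8)}\big).$$

Choose $\gamma\le1/(16r+16)$ small enough that their number is at least $\gamma K$. Then (ii) holds for large $a_0$. ∎

### 3.4. Proof of Theorem 1

By (2), it suffices to find a nonzero real $h$ on $\{0,\dots,N-1\}$ with at most $K$ negative entries, $\sum h=0$, and

$$\Big|\sum_lh_l\,\mathrm e(\alpha l)\Big|\le\tfrac12N^{-cK}\|h\|_1\quad\text{for all }\alpha\in\Theta:=\{\pm s/N\bmod1:s\in\mathbb S\}.\tag4$$

Take $\gamma$ and $a_0$ from Lemma 3 with constant $2C$. If $\gamma K<1$, then $|\Theta|=O(1)$, and Dirichlet's theorem supplies a suitable $h=\delta_q-\delta_0$. So assume $\gamma K\ge1$.

Put $X_i=N^{\gamma^i}$ and $d_0=1$. At stage $i$, call $\alpha\in\Theta$ *blind* if $\|d_i\alpha\|\le1/X_i$. Apply Lemma 3 with $X=X_i$ and

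$$\mathbb B=\{d_i\alpha:\alpha\text{ is not blind}\}.$$

In case (ii), set $d_{i+1}=qd_i$. Since $\gamma\le\frac12$, blind frequencies remain blind and the inequality $d_iX_i\le N$ is preserved. At least $\gamma K$ further frequencies become blind. So case (i) must occur at some stage $i\le2C/\gamma$. Choose $a$ large enough that $X_i\ge K^{a_0}$ at all these stages.

Place the vector from case (i) at the positions $l=d_ix$. It annihilates every frequency that is not blind. It also annihilates polynomials in $x$ of degree less than $j=\lfloor\gamma K\rfloor\ge\gamma K/2$. In particular, its sum is zero.

For a blind frequency, Taylor's formula and $x<\sqrt{X_i}$ bound the sum in (4) by $(2\pi X_i^{-1/2})^j\|h\|_1$. For large $a$, this proves (4) with $c=\gamma^{1+2C/\gamma}/8$. ∎

## 4. POWER OF COMBINING: QUASI-POLYNOMIAL STABILITY

All constants in this section are absolute.

**Theorem 2.** *There is a constant $C_0$ with the following property. Let $1\le K<N$ and $\tau=C_0\log^2N$. There is a combiner with at most $C_0K$ outputs such that, for every scene $\mu$, every $\epsilon\le1$ and every $\nu\in\mathcal F_\epsilon(\mu)$,*

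$$\max_{0\le s<N}|\hat\nu(s)-\hat\mu(s)|\le e^{2\tau}\epsilon+e^{-2\tau}.$$

*In particular, it tolerates $e^{-4\tau}$. Moreover, $\mathcal F_0(\mu)=\{\mu\}$.*

### 4.1. A Stable Substitute for the Vandermonde Matrix

Sign changes of a vector are counted after deleting its zero entries.

**Lemma 4.** *Let $n=2^H\ge2$ and $1\le k\le n$. There is a matrix $\mathbf A$ with $768k$ rows, $n$ columns and entries in $[-1,1]$ such that*

$$\|\mathbf x\|_1\le e^{O(\log^2n)}\|\mathbf A\mathbf x\|_\infty$$

*for every $\mathbf x\in\mathbb R^n$ with at most $k$ sign changes.*

We first map $\mathbf x$ linearly to a vector concentrated on a rooted tree with $O(k)$ vertices. We then compress that vector by the tree-counting argument of model-based compressed sensing [15].

*Proof.* Put $D=\min(k,H)$, $\delta=1/80$, $\lambda=(\delta/8)^2$ and $\Lambda=\lambda^{3D}$.

*Step 1: graded moments.* Index the entries of $\mathbf x$ by binary words of length $H$, in lexicographic order. A *node* is a word $I$ of length $|I|\le H$, identified with the set of words that extend it. Give the words in $I$ the Cantor coordinate

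$$t_I(Iw)=\sum_i2w_i3^{-i}\in[0,1].$$

Define a vector $\mathbf v$, linear in $\mathbf x$, by

$$v_{I,p}=\Lambda^{|I|}\lambda^p\sum_{u\in I}t_I(u)^px_u,\qquad0\le p\le D.$$

Put $W_I=\max_p|v_{I,p}|$. The coordinates with $|I|=H$ and $p=0$ show that $\|\mathbf v\|_2\ge\Lambda^H\|\mathbf x\|_2$.

Arrange the coordinates in a rooted tree. The parent of $(I,p)$ is $(I,p-1)$ if $p\ge1$. The parent of $(I,0)$ is $(I^-,0)$, where $I^-$ is the parent node of $I$. Each coordinate has at most three children.

*Step 2: the active subtree.* Let $\kappa_I$ count the sign changes of $\mathbf x$ within $I$. These counts sum to at most $k$ over any family of disjoint nodes. Call $I$ *heavy* if $\kappa_I>D$, and *light* otherwise. For a heavy node, let $\kappa_I^*=\min(\kappa_{I0},\kappa_{I1})$.

The *active set* $\mathbb A$ consists of all coordinates of the root node, together with the coordinates $(I0,p)$ and $(I1,p)$ for heavy $I$ and $p\le\min(2\kappa_I^*,D)$. It is a rooted subtree.

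There are at most $k$ heavy nodes. Indeed, there are none if $D=k$, and at most $k/H$ at each of $H$ levels if $D=H$.

At most $k/D$ heavy nodes have two heavy children, because there are at most $k/D$ minimal heavy nodes. The light children of the other heavy nodes are pairwise disjoint. Hence

$$\sum_{I\text{ heavy}}\min(\kappa_I^*,D)\le2k,\qquad|\mathbb A|\le(D+1)+2k+8k\le12k.$$

*Step 3: decay away from the active set.* Let $I$ be light, with $\kappa=\kappa_I$. Let $\xi_1,\dots,\xi_\kappa$ be the $t_I$ coordinates of the last nonzero entries before its sign changes. Put $q_i=\prod_{l\le i}(t_I-\xi_l)$. Then $q_\kappa\mathbf x$ has one sign on $I$, and

$$|\langle q_i,\mathbf x\rangle|\le(2/\lambda)^i\Lambda^{-|I|}W_I\qquad(i\le\kappa).$$

For a function $f$ on $I$, let $\Delta_i(f)$ be the largest modulus of its $i$th divided differences in $t_I$. Newton's formula gives

$$\Lambda^{|I|}|\langle f,\mathbf x\rangle|\le W_I\sum_{i=0}^{\kappa}\Delta_i(f)(2/\lambda)^i.\tag5$$

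The constant sign of $q_\kappa\mathbf x$ is what controls the remainder term. There are two kinds of inactive coordinates.

(a) *Coordinates of children of a heavy node $I$, with $p>2\kappa_I^*$.* Let $I'=Ib'$ be a child with $\kappa_{I'}=\kappa_I^*$, and let $I''=Ib''$ be the other child. Since $p\le D$, the node $I'$ is light.

For $|c|\le2$, the function $f=(t_{I'}+c)^p$ has $\Delta_i(f)\le\binom pi3^{p-i}$. By (5),

$$\Lambda^{|I'|}\lambda^p|\langle f,\mathbf x\rangle|\le(4\lambda)^p(2/\lambda)^{\kappa_I^*}W_{I'}\le\delta^pW_{I'}.$$

Taking $c=0$ bounds $v_{I',p}$. For the other child, use the identity

$$\sum_{I''}t_{I''}^px_u=\sum_I(3t_I-2b'')^px_u-\sum_{I'}(t_{I'}+2b'-2b'')^px_u.$$

It gives $|v_{I'',p}|\le5^p\Lambda W_I+\delta^pW_{I'}\le\delta^p(W_I+W_{I'})$. Both coordinates are at distance at most $p$ from $\mathbb A$.

(b) *Coordinates of a node $J$ lying $\ell\ge1$ levels below a maximal light node $I$.* In the coordinate $t_I$, the node $J$ occupies an interval of length $3^{-\ell}$. The rest of $I$ is at least $3^{-\ell}$ away from this interval.

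Let $f=\mathbf 1_Jt_J^p$. Apply Cauchy's formula for divided differences on the circle of radius $3^{-\ell}$ about the midpoint of the interval. Every point of $I$ is at least $3^{-\ell}/2$ from this circle, so

$$\Delta_i(f)\le2(3/2)^p(2\cdot3^\ell)^i.$$

By (5),

$$|v_{J,p}|\le\Lambda^\ell(24\cdot3^\ell/\lambda)^DW_I\le(72\lambda^2)^{\ell D}W_I\le\delta^{\ell+p}W_I.$$

Here $\ell+p$ is the distance from $(J,p)$ to $\mathbb A$, and this distance is attained at $(I,0)$.

Let $\mathbb A_d$ be the set of coordinates at distance $d\ge1$ from $\mathbb A$. For fixed $d$, each $W_I$ is used for at most four coordinates of kind (a) and at most $3^d$ of kind (b). Since $\sum_IW_I^2\le\|\mathbf v\|_2^2$,

$$\|\mathbf v_{\mathbb A_d}\|_2^2\le(8+3^d)\delta^{2d}\|\mathbf v\|_2^2\le(4\delta)^{2d}\|\mathbf v\|_2^2.\tag6$$

*Step 4: compression.* Let $\mathbf G$ be a standard Gaussian matrix with $m=768k$ rows and one column per coordinate. For a fixed set $U$ of $u$ columns, the Gaussian singular value bounds [16] show that

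$$(\sqrt m-4\sqrt u)\|\mathbf z\|_2\le\|\mathbf G_U\mathbf z\|_2\le(\sqrt m+4\sqrt u)\|\mathbf z\|_2\quad\text{for all }\mathbf z,\tag7$$

except with probability at most $2e^{-9u/2}$. There are at most $8^u$ rooted subtrees with $u$ vertices, and $\sum_{u\ge1}2\cdot8^ue^{-9u/2}<1$. So we may fix $\mathbf G$ satisfying (7) for every rooted subtree.

The coordinates within distance $d$ of $\mathbb A$ form a rooted subtree with at most $4^d\cdot12k$ vertices. Combining (6) and (7),

$$\|\mathbf G\mathbf v\|_2\ge\sqrt m\Big[\frac12\Big(1-\sum_{d\ge1}(4\delta)^d\Big)-\sum_{d\ge1}(8\delta)^d\Big]\|\mathbf v\|_2\ge\frac{\sqrt m}4\|\mathbf v\|_2.$$

Hence $\|\mathbf G\mathbf v\|_\infty\ge\Lambda^H\|\mathbf x\|_2/4$, where $\Lambda^{-H}=e^{O(\log^2n)}$. By (7) for the whole tree, the matrix of $\mathbf x\mapsto\mathbf G\mathbf v$ has entries bounded by a polynomial in $n$. Divide by this bound to obtain $\mathbf A$. ∎

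**A consequence on the grid:** A nonnegative vector minus a $K$-sparse vector has at most $2K$ sign changes. So $O(K)$ linear measurements, each known to $O(\log^2n)$ bits, recover every nonnegative $K$-sparse vector to polynomially small relative error by a linear feasibility program.

### 4.2. Proof of Theorem 2

Include the sensors $0,\dots,K$ among the outputs. Proposition 1 gives $\mathcal F_0(\mu)=\{\mu\}$. The sensor at $0$ shows that $h=\nu-\mu$ has total variation at most $3$.

Put $w_s=\exp(-\tau s^2/N^2)$ and

$$g(\theta)=\sum_{s\in\mathbb Z}w_s\hat h(s)\,\mathrm e(-s\theta).$$

This is the convolution of $h$ with a periodic Gaussian. It has at most $2K$ sign changes, by the variation-diminishing property of the heat kernel [17]. To see this directly, round $h$ to a fine cyclic grid. The result has at most $K$ negative entries, hence at most $2K$ cyclic sign changes. Averaging adjacent entries never increases this number, and suitably scaled repeated averaging converges to $g$.

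Choose a power of two $n\in[4N,8N)$, and let $x_l=g(l/n)$. Let $\tilde{\mathbf x}$ be the same samples with the series truncated to $|s|<2N$. Then

$$\|\mathbf x-\tilde{\mathbf x}\|_\infty\le3\sum_{|s|\ge2N}w_s\le12Ne^{-4\tau}.\tag8$$

Take $\mathbf A$ from Lemma 4 with $k=2K$, and write $\Gamma=e^{O(\log^2N)}\ge1$ for its constant. Each entry of $\mathbf A\tilde{\mathbf x}$ has the form

$$\operatorname{Re}\sum_{s=0}^{2N-1}c'_{is}\hat h(s),\qquad\sum_s|c'_{is}|\le32N^2.$$

Use $c_{is}=c'_{is}/(32N^2)$ as the remaining combiner weights. Feasibility gives $\|\mathbf A\tilde{\mathbf x}\|_\infty\le32N^2\epsilon$. Lemma 4 and (8) then give

$$\|\tilde{\mathbf x}\|_\infty\le108N^2\Gamma(\epsilon+e^{-4\tau}).$$

Since $n\ge4N$, there is no aliasing in $\tilde{\mathbf x}$. So $|\hat h(s)|\le e^\tau\|\tilde{\mathbf x}\|_\infty$ for $0\le s<N$.

Choose $C_0$ large enough that $108N^2\Gamma\le e^\tau$ and that the $1537K+1$ outputs number at most $C_0K$. This proves the error bound. At $\epsilon=e^{-4\tau}$, it is $2e^{-2\tau}\le1/(2\sqrt N)$, which gives the stated tolerance. ∎

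**Distance from optimality:** For $N>4K$, there are at least $(N/4K)^{K/2}$ subsets of the grid of size $K$ that pairwise share fewer than $K/2$ points [10]. If a receiver with $P$ outputs tolerates $\epsilon\le1$, the uniform measures on these subsets must produce $\epsilon$-separated output vectors. Comparing volumes gives

$$\log\frac3\epsilon\ge\frac K{4P}\log\frac N{4K}.$$

Thus, for $P=O(K)$ and large $N\ge K^2$, the exponent in Theorem 2 is within a factor $O(\log N)$ of the best possible.

## 5. CONCLUSION

With $O(K)$ sensors and a sufficiently large polynomial virtual aperture, interpolation by positivity alone has optimal worst-case noise tolerance $N^{-\Theta(K)}$, and a plain ULA already attains this order of exponent. With $O(K)$ analog combinations of a full array, the same feasibility search tolerates $\exp(-O(\log^2N))$.

The results have limits. Theorem 1 concerns worst-case scenes, so it is compatible with the two-source simulations of [3]. Its constants depend on $C$ and are far from practical. It does not cover arbitrary geometries at the aperture $N\asymp P^2$, where we treated only the nested array. It also says nothing about a non-convex rank constraint. Those two cases, and the gap between $\log N$ and $\log^2N$ for combiners, are left open.

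## 6. REFERENCES

[1] P. Pal and P. P. Vaidyanathan, "Nested arrays: A novel approach to array processing with enhanced degrees of freedom," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[2] P. Sarangi, M. C. Hücümenoğlu, and P. Pal, "Single-snapshot nested virtual array completion: Necessary and sufficient conditions," *IEEE Signal Process. Lett.*, 2022.

[3] M. C. Hücümenoğlu, P. Sarangi, R. Rajamäki, and P. Pal, "To regularize or not to regularize: The role of positivity in sparse array interpolation with a single snapshot," in *Proc. ICASSP*, 2023.

[4] R. Rajamäki, M. C. Hücümenoğlu, P. Sarangi, and P. Pal, "Effect of beampattern on matrix completion with sparse arrays," arXiv:2401.06494.

[5] V. I. Morgenshtern and E. J. Candès, "Super-resolution of positive sources: The discrete setup," *SIAM J. Imaging Sci.*, vol. 9, 2016.

[6] A. Eftekhari, J. Tanner, A. Thompson, B. Toader, and H. Tyagi, "Sparse non-negative super-resolution—simplified and stabilised," *Appl. Comput. Harmon. Anal.*, vol. 50, 2021.

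[7] P. Liu and H. Ammari, "Super-resolution of positive near-colliding point sources," arXiv:2212.00536.

[8] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[9] D. Cai, X. Chen, X. Shao, and Y. Wang, "Learning Fourier-sparse signals and multiband signals," arXiv:2609.02977.

[10] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010.

[11] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proc. Natl. Acad. Sci.*, vol. 102, 2005.

[12] D. L. Donoho and J. Tanner, "Neighborliness of randomly projected simplices in high dimensions," *Proc. Natl. Acad. Sci.*, vol. 102, 2005.

[13] K. de Leeuw, J.-P. Kahane, and Y. Katznelson, "Sur les coefficients de Fourier des fonctions continues," *C. R. Acad. Sci. Paris*, vol. 285, 1977.

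[14] T. Tao and V. H. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[15] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001, Theorem II.13.

[17] G. Pólya, "Qualitatives über Wärmeausgleich," *Z. Angew. Math. Mech.*, vol. 13, 1933.
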